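# Sharp Treewidth Thresholds for Parent Divorcing with Bounded Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Parent divorcing reduces the indegrees in a Bayesian network (BN) by adding nodes. Rosenkrantz, Marathe, Qiu and Ravi showed that it can preserve either the domain size or, up to a constant factor, the unmoralized treewidth. They asked whether it can preserve both. We show that it cannot, and we determine the asymptotic cost for a single node with many parents. Consider the BN of treewidth 1 in which a node is a Boolean function of $n$ independent fair bits. For almost every such function, the least treewidth of a divorced BN with binary nodes and indegree two is $(1+o(1))n$ if the sources must remain sources or the new nodes must be functional. It is $(1/2+o(1))n$ for unrestricted embeddings. The lower bounds allow any number of new nodes and an error of $1/10$ in total variation distance. They rest on two theorems that compress BNs of small treewidth, however many hidden nodes they have. As a further consequence, almost every Boolean function of $n$ variables has circuit treewidth $(1+o(1))n$.

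## 1 Introduction and Motivation

In a **Bayesian network** (BN), the conditional probability table (CPT) of a node grows exponentially with the number of its parents. **Parent divorcing** [11] avoids large tables by routing the parents through new intermediate nodes. Rosenkrantz et al. [12] formalized this as an *embedding* of one BN in another and gave two algorithms that reduce the indegree to two. The first turns treewidth $t$ into at most $3t+3$, but may create exponentially large domains. The second keeps the maximum domain size, but has no treewidth guarantee. Section 7 of [12] asks for an improvement of the second algorithm that also preserves treewidth to within a small constant factor.

We determine how far such an improvement can go for the following networks. For $f:\{0,1\}^n\to\{0,1\}$, the **star** $G_f$ has independent uniform binary sources $x_1,\dots,x_n$ and one more node $y=f(x_1,\dots,x_n)$, whose parents are the sources. Its treewidth is 1. As in [12], treewidth always refers to the unmoralized graph. Logarithms are to base 2.

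**Our contributions.** Let $H$ be a BN with indegree at most $b$, treewidth $w$ and domain sizes at most $d$. Suppose that its marginal on $x_1,\dots,x_n,y$ is within total variation distance $1/10$ of the distribution of $G_f$. The lower bounds in Items 1 and 2 hold for almost every $f$, regardless of the size of $H$.

**1. Source-preserving or functional divorcing:** If the $x_i$ are sources of $H$, or if all new nodes are functional, then (Theorem 6.2)
$$\max\{b,w\}\log d\ \ge\ n-O\big(\sqrt{n\log n}+\log d\big).$$
Thus, with binary nodes, reducing the indegree by even one percent raises the treewidth from 1 to at least $(1-o(1))n$.

**2. Unrestricted divorcing:** If $b\le 2$, then with no condition on the sources or the new nodes (Theorem 6.2),
$$w\log d\ \ge\ n/2-O\big(\sqrt{n\log n}+\log d\big).$$
In particular, bounded treewidth requires domains of size $2^{\Omega(n)}$.

**3. Matching constructions:** When $d$ is a power of two, exact embeddings attain both bounds up to the error terms (Section 3).

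**4. Compression theorems:** Let a BN have treewidth $w$, bounded domains, indegree two and $w^{O(1)}$ observed nodes. Its observed distribution is approximated, to any fixed accuracy, by a BN with $2^{o(w)}$ nodes and indegree at most $(2+o(1))w$. If the hidden nodes are functional, indegree $(1+o(1))w$ suffices and there is no error (Section 5).

**5. Circuit treewidth:** Almost every Boolean function of $n$ variables has circuit treewidth $n-O(\sqrt{n\log n})$ (Corollary 6.4).

Since $H$ may be arbitrarily large, we cannot count the possible networks directly. We compress them first, and the constants in Items 1 and 2 are determined by the indegrees in Item 4. The main obstacle is that a separator of $w$ nodes can carry $w$ bits in *each* direction. Indeed, a separator node may be the exclusive-or of one parent on each side. We show that acyclicity prevents such two-way use from being renewed along a long stretch of a tree decomposition.

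## 2 Preliminaries

### 2.1 Bayesian Networks and Embeddings

A node is **functional** if its parents determine its value. Following [12], a BN $G$ is **embedded** in a BN $H$ if the nodes of $G$ are nodes of $H$ with the same domains, and each configuration of $G$ has an extension to $H$ with the same probability. In that case $G$ gives the marginal of $H$ on the nodes of $G$ [12, Lemma 2.3]. The embedding is **functional** if all new nodes are functional. We call it **source-preserving** if every source of $G$ is a source of $H$.

The distance between two distributions is their total variation distance. Paths in a BN are directed, and a single node counts as a path. We fix a topological order of each BN; the word "precedes" refers to this order. We always assume $d\ge2$, and all constants hidden by $O(\cdot)$ are absolute.

### 2.2 Tree Decompositions

Let $H$ be a directed acyclic graph of treewidth less than $W$, where $W\ge2$. Let $X$ be a set of $N\ge1$ nodes. Take a tree decomposition whose bags have at most $W$ nodes and whose tree has maximum degree three.

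For each node of $X$, mark a tree node whose bag contains it. Also mark the nodes of degree three in the smallest subtree that joins these marks. At most $2N$ tree nodes are marked. The union $Z_0$ of their bags contains $X$ and has at most $2NW$ nodes. Deleting the marked tree nodes leaves at most $6N$ components, which we call **strips**. Each strip is adjacent to one or two marked tree nodes.

Suppose a strip is adjacent to two marked tree nodes, joined by the tree path $t_0,\dots,t_{L+1}$. Deleting the edges of this path splits the strip into $L$ subtrees. The **slice** $U_q$ is the union of the bags in the subtree containing $t_q$. For $0\le q\le L$, the **border** $B_q$ is the intersection of the bags of $t_q$ and $t_{q+1}$.

If a strip is adjacent to only one marked tree node, we put $L=1$ and let $U_1$ be the union of its bags. Then $B_0$ is the intersection of the two bags on the tree edge leaving the strip, and $B_1=\emptyset$.

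An **interval** is a pair $[i,j]$ with $0\le i<j\le L$. It is a **unit** if $j=i+1$. Two intervals **overlap** if they contain a common unit. Define
$$V[i,j]=U_{i+1}\cup\dots\cup U_j,\qquad V^\circ[i,j]=V[i,j]\setminus(B_i\cup B_j),\qquad V[i,i]=B_i .$$
We call $V^\circ[i,j]$ the **interior** of the interval, and we write $H[i,j]$ for the subgraph induced by $V[i,j]$. The separation property of tree decompositions gives the following facts.

- **(P1)** The set $B_{q-1}\cup B_q$ lies in $U_q$ and has at most $W$ nodes. The slices containing a given node are consecutive, and so are the borders containing it.
- **(P2)** A node of $V^\circ[i,j]$ has all its neighbors in $V[i,j]$. It does not belong to $Z_0$, to another strip, or to $V[J]$ for an interval $J$ that does not overlap $[i,j]$. Every node outside $Z_0$ lies in $V^\circ[0,L]$ for some strip.
- **(P3)** For $i\le q\le j$, we have $V[i,q]\cap V[q,j]=B_q$. No edge joins $V[i,q]\setminus B_q$ and $V[q,j]\setminus B_q$.

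A **forward path** of $[i,j]$ is a path in $H[i,j]$ from $B_i$ to $B_j$. A **backward path** is a path in $H[i,j]$ from $B_j$ to $B_i$.

**Observation 2.1.**

*(a) Let $i\le a<a'\le j$. A path in $H[i,j]$ from $V[i,a]$ to $V[a',j]$ contains a forward path of $[a,a']$. A path in the opposite direction contains a backward path of $[a,a']$.*

*(b) A path from outside $V^\circ[i,j]$ to $V[i,j]$ has a final segment in $H[i,j]$ that starts in $B_i\cup B_j$. A path from $V[i,j]$ to outside $V^\circ[i,j]$ has an initial segment in $H[i,j]$ that ends in $B_i\cup B_j$.*

**Proof:** For (a), take the first node $u$ of the path in $V[a',j]$, and the last node at or before $u$ in $V[i,a]$. By (P3), these lie in $B_{a'}$ and $B_a$ respectively, and the segment between them lies in $H[a,a']$. The opposite direction is symmetric. For (b), take the last (respectively, first) node outside $V^\circ[i,j]$ and use (P2). ■

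### 2.3 Related Work

The lower bounds in [12] concern the domain size and the number of new nodes. They assume that the set of sources is unchanged, and they do not involve treewidth. Markov and Shi [9] showed that the vertices of an undirected graph can be split to reach degree three while increasing the treewidth by at most one. Their problem places no limit on what an edge carries.

Communication complexity is the usual route to width lower bounds in the presence of auxiliary variables; see Mengel and Wallon [10]. A rank argument of this kind already excludes constant treewidth for exact binary embeddings of a typical star. However, it uses a single separator and loses constant factors.

Circuit treewidth was introduced by Jha and Suciu [7] and studied in [1, 2]. Trade-offs with circuit size appear in [5]. Recently, Capelli et al. [3] bounded the factor width of a circuit of treewidth $k$ by $3^{k+2}$. This gives representations of size $O(9^kn)$ and hence, by counting, circuit treewidth at least about $0.31n$ for almost all functions. Corollary 6.4 improves the base 9 to the optimal $2+o(1)$ and the constant $0.31$ to 1.

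Our proofs borrow several ideas. The final counting step is Shannon's [13]. Langberg et al. [8] used acyclicity to limit how often path systems interact in network coding, and Lemma 4.1 is in the same spirit. Our recursion on intervals resembles Simon's factorization forests [14]. Inequality (1) below is the form of Shearer's inequality for mutual information used by Ganor et al. [6].

### 2.4 Seeds and Guards

For each node $v$ of a BN, sample a value independently from every row of its CPT. The resulting random function $R_v$ is the **seed** of $v$. Seeds of different nodes are independent. The BN is sampled by applying each seed to the values of the node's parents. A functional node has a constant seed. To **freeze** a node is to fix its seed, which makes the node functional and leaves the graph unchanged.

A set $D$ **guards** a node $v$ against a set $S$ if every path from $S$ to $v$ meets $D$.

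**Observation 2.2.** *Suppose $D$ guards $v\notin D$ against $S$. Then the value of $v$ is a function of the seeds of nodes outside $S$ and the values of the nodes of $D$ that precede $v$.*

**Proof:** Consider the nodes having a path to $v$ that avoids $D$. None of them is in $S$. Each of their parents is another such node or is a node of $D$ preceding $v$. Evaluate them in topological order. ■

## 3 Divorcing with Bounded Domains

This section gives the constructions that match our lower bounds. Let $\kappa=\lfloor\log d\rfloor$, so that one node can hold $\kappa$ bits. The first construction is a variant of the one in [12, Theorem 4.1].

**Theorem 3.1.** *Let $G$ consist of $n$ binary sources and a binary child $y$ of these sources, with arbitrary CPTs. Then $G$ has a source-preserving embedding with indegree at most two, domain sizes at most $d$ and treewidth at most $\lceil n/\kappa\rceil+1$. If $y$ is functional in $G$, the embedding is functional.*

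**Proof:** Let $r=\lceil n/\kappa\rceil$. Pack the sources into nodes $u_1,\dots,u_r$ using disjoint chains of functional nodes, each of which appends one bit.

For each $\alpha\in\{0,1\}^n$, add a chain of functional binary nodes $c_{\alpha,1},\dots,c_{\alpha,r}$. The parents of $c_{\alpha,j}$ are $u_j$ and, if $j>1$, the node $c_{\alpha,j-1}$. Its value is 1 exactly when $u_1,\dots,u_j$ agree with $\alpha$.

Finally, add a chain of binary nodes $e_\alpha$ in lexicographic order, the last of which is $y$. Each $e_\alpha$ has $c_{\alpha,r}$ as an additional parent. If $c_{\alpha,r}=1$, then $e_\alpha$ is sampled from row $\alpha$ of the CPT of $y$. Otherwise it copies its predecessor, or equals 0 if it has none.

The marginal is correct, and the original nodes determine all the others. Hence this is an embedding. Deleting $u_1,\dots,u_r$ leaves a forest, so the treewidth is at most $r+1$. ■

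If the sources need not remain sources, half of this treewidth suffices.

**Theorem 3.2.** *Every BN with $N$ binary nodes is embedded in a BN with indegree at most two, domain sizes at most $d$ and treewidth at most $\lceil N/(2\kappa)\rceil+2$.*

**Proof:** Let $r=\lceil N/(2\kappa)\rceil$. A *register* consists of $r$ nodes, called digits, each holding $\kappa$ bits. We first build a gadget that applies a given stochastic matrix $M$ to a register.

The gadget uses a binary flag, initially 0. It has one step for each pair $(\alpha,\beta)$ of register values, in lexicographic order. A step has three parts.

1. A chain of $r$ functional nodes, starting from the flag and reading one digit at a time, tests whether the flag is 0 and the register holds $\alpha$.
2. A binary *coin* has the last test node as its only parent. It is 0 if the test fails. Otherwise it is 1 with probability $M(\alpha,\beta)/\sum_{\beta'\ge\beta}M(\alpha,\beta')$, where $0/0=0$.
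3. Each digit and the flag get a new copy, whose parents are the old copy and the coin. If the coin is 1, the register becomes $\beta$ and the flag becomes 1. Otherwise their values are copied.

On input $\alpha$, exactly one coin is 1, and it is the coin of step $(\alpha,\beta)$ with probability $M(\alpha,\beta)$. Thus the gadget applies $M$. Moreover, its input and output determine the values of all its nodes.

Split the original nodes into two halves, each of which fits in a register. Starting from a constant register, use one gadget to sample the first half. Use a second gadget, with a fresh flag, to sample the second half given the first. Make each original node a functional child of the digit that holds it in the output of the corresponding gadget. The marginal is correct and the original nodes determine all the others, so this is an embedding.

Sweep through the steps in order. Each bag holds the current digits, the current flag and at most two further nodes. These are two consecutive test nodes, the last test node and the coin, or the coin and one new copy. The original nodes are leaves. Hence bags of size $r+3$ suffice. ■

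## 4 Small Cuts in Acyclic Graphs

We use the notation of Section 2.2. Fix an integer $s\ge1$ and put
$$m=W+3s,\qquad \ell=\lfloor 3W/s\rfloor+1 .$$

For an interval $I=[i,j]$, let $\rho(I)$ and $\lambda(I)$ be the maximum numbers of node-disjoint forward paths and of node-disjoint backward paths. Let $\pi(I)=|B_i\cap B_j|$. All three are at most $W$. By Observation 2.1(a) and (P1), none of them decreases when we pass to a subinterval.

By Menger's theorem, some set $C^+(I)\subseteq V[I]$ of size $\rho(I)$ meets every forward path. Likewise, some set $C^-(I)\subseteq V[I]$ of size $\lambda(I)$ meets every backward path. Both contain $B_i\cap B_j$, since each node of this intersection is itself such a path.

The following lemma is where acyclicity limits two-way traffic.

**Lemma 4.1.** *Among any $W^2+1$ pairwise non-overlapping subintervals of $I$, there is one, $J$, with $\pi(J)\ge\rho(I)+\lambda(I)-W$.*

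**Proof:** Fix $\rho(I)$ disjoint forward paths and $\lambda(I)$ disjoint backward paths of $I=[i,j]$. For $i\le q\le j$ and a forward path $P$, let $P(q)$ be the first node of $P$ in $V[q,j]$. For a backward path $Q$, let $Q(q)$ be the first node of $Q$ in $V[i,q]$. Both nodes lie in $B_q$ by (P3). As $q$ increases, $P(q)$ can only move toward the end of $P$, and $Q(q)$ can only move toward the start of $Q$.

Call $u$ a *meeting node* of $(P,Q)$ if $u=P(q)=Q(q)$ for some $q$. Suppose $u$ and $u'$ are meeting nodes of the same pair, at indices $q<q'$. Then $P$ leads from $u$ to $u'$ and $Q$ leads from $u'$ to $u$. Acyclicity gives $u=u'$. So there are at most $W^2$ meeting nodes altogether.

By (P1), a given node lies in $B_a\setminus B_{a'}$ for at most one of the given subintervals $[a,a']$. Hence one of them, $J=[a,a']$, has no meeting node in $B_a\setminus B_{a'}$. The $\rho(I)$ nodes $P(a)$ are distinct, as are the $\lambda(I)$ nodes $Q(a)$, and $|B_a|\le W$. Thus $B_a$ contains at least $\rho(I)+\lambda(I)-W$ meeting nodes. All of them also belong to $B_{a'}$. ■

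Let $\Phi=\rho+\lambda+\pi$. A subinterval $J$ of $I$ is **heavy** if $\Phi(J)\ge\Phi(I)+s$, and **light** otherwise. Since $0\le\Phi\le3W$, a recursion that always passes to heavy subintervals has at most $\ell$ levels.

Scan $I$ from the left, repeatedly removing the shortest light initial interval of what remains. Call the removed intervals $J_1,\dots,J_r$ the **blocks** of $I$. The part left over, if any, is heavy; call it the **remainder**. Each block is either a unit or a heavy interval followed by a unit. To **open** a block is to divide it into these one or two pieces.

**Lemma 4.2.** *If $I$ has more than $W^2$ blocks, then $|C^+(J)\cup C^-(J')|\le m$ for any blocks $J$ and $J'$ of $I$.*

**Proof:** On a light subinterval, each of $\rho,\lambda,\pi$ exceeds its value on $I$ by less than $s$. Applying Lemma 4.1 to the blocks therefore gives $\rho(I)+\lambda(I)-\pi(I)\le W+s$. Both cuts contain $B_i\cap B_j$, where $I=[i,j]$. So their union has at most $(\rho(I)+s)+(\lambda(I)+s)-\pi(I)\le m$ nodes. ■

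**Lemma 4.3.** *There are a set $Z\supseteq X$ and a family $\mathcal D$ of subsets of $Z$, each of size at most $m$, such that $|Z|+|\mathcal D|\le N\,W^{O(\ell)}$ and every node outside $Z$ is guarded against $X$ by a member of $\mathcal D$.*

**Proof:** Start with $Z=Z_0$. Apply the following procedure to the interval $[0,L]$ of each strip.

Let the current interval $I$ have blocks $J_1,\dots,J_r$. If $r\le W^2$, open all blocks. Otherwise, open only $J_1$ and $J_r$, and merge the blocks between them into one piece, the **trunk**. In either case, $I$ is now divided into units, heavy intervals and at most one trunk. Then do the following.

1. Add the borders of all pieces to $Z$.
2. For each unit $[q-1,q]$, add $B_{q-1}\cup B_q$ to $\mathcal D$.
3. If there is a trunk, add $C^+(J_1)\cup C^-(J_r)$ to $\mathcal D$, and add its nodes to $Z$. This set has size at most $m$ by Lemma 4.2.
4. Recurse on the heavy pieces.

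Each call adds $O(W^3)$ nodes and sets, and makes at most $W^2+1$ further calls. There are at most $\ell$ levels, which gives the size bound.

A node $v\notin Z$ lies in the interior of a unit or of a trunk. No interior contains a node of $X$. In the case of a unit, its two borders guard $v$ by Observation 2.1(b). In the case of the trunk of $I=[i,j]$, a path from $X$ to $v$ has a final segment in $H[i,j]$ that starts in $B_i$ or $B_j$. By Observation 2.1(a), this segment contains a forward path of $J_1$ or a backward path of $J_r$. So it meets $C^+(J_1)\cup C^-(J_r)$. ■

To handle hidden nodes that are not functional, we must also control the outputs of a trunk. For this we set aside a random set $F$ of nodes, which will later be frozen.

**Lemma 4.4.** *For every integer $K\ge W^2$, there is a random choice of a set $Z\supseteq X$, a set $F$, and pairwise disjoint sets called **cells**, all disjoint from $Z$, with the following properties.*

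*(a) Always $|Z|\le N\,K^{O(\ell)}$. Each node belongs to $F$ with probability at most $2\ell/K$.*

*(b) Each cell $A$ has sets $\mathrm{In}(A),\mathrm{Out}(A)\subseteq Z$ of size at most $m$. All children of nodes of $A$ lie in $A\cup\mathrm{Out}(A)$. The set $\mathrm{In}(A)$ guards every node of $A$ against the nodes outside $A\cup F$.*

*(c) Every node outside $Z$ and the cells is guarded against the nodes outside $F$ by a set of at most $2m$ nodes of $Z$.*

**Proof:** Start with $Z=Z_0$ and $F=\emptyset$. We recurse on each strip as before, with a different rule for trunks.

If the current interval has $r\le4K$ blocks, open them all. Otherwise, choose $k$ uniformly from $\{1,\dots,K\}$ and define $a_1<\dots<a_6$ by
$$[a_1,a_2]=J_{2k-1},\quad [a_2,a_3]=J_{2k},\quad [a_4,a_5]=J_{r-2k+1},\quad [a_5,a_6]=J_{r-2k+2}.$$
Take $[a_1,a_6]$ as the trunk and open the blocks outside it. In both cases, add the borders of all pieces to $Z$ and recurse on the heavy pieces.

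The interior of each unit $[q-1,q]$ becomes a cell, with $\mathrm{In}=\mathrm{Out}=B_{q-1}\cup B_q$. It satisfies (b) by (P2).

For a trunk, put
$$\mathrm{In}=C^+([a_1,a_2])\cup C^-([a_5,a_6]),\qquad \mathrm{Out}=C^-([a_2,a_3])\cup C^+([a_4,a_5]).$$
By Lemma 4.2, each of these sets has at most $m$ nodes. Add both to $Z$, and add $V^\circ[a_1,a_6]\setminus V^\circ[a_3,a_4]$ to $F$. The cell $A$ of the trunk consists of all nodes reachable from $V[a_3,a_4]$ by a path that avoids $\mathrm{Out}$.

*Location of the cell.* Consider a path from $V[a_3,a_4]$ to a node outside $V^\circ[a_2,a_5]$. By Observation 2.1, it contains a backward path of $[a_2,a_3]$ or a forward path of $[a_4,a_5]$. So it meets $\mathrm{Out}$. Also, $\mathrm{Out}$ is disjoint from $V^\circ[a_3,a_4]$. Hence
$$V^\circ[a_3,a_4]\subseteq A\subseteq V^\circ[a_2,a_5].$$
In particular, $A$ avoids $\mathrm{In}$ as well as $\mathrm{Out}$. By (P2), the cells are disjoint from each other and from $Z$.

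*Property (b).* The statement about children follows from the definition of $A$. A node outside $A\cup F$ lies outside $V^\circ[a_1,a_6]$. By Observation 2.1, a path from that node to $A$ contains a forward path of $[a_1,a_2]$ or a backward path of $[a_5,a_6]$. So it meets $\mathrm{In}$.

*Property (c).* A node $v$ outside $Z$ and the cells lies in the interior of a trunk. It is not in $V[a_3,a_4]$, because that set is contained in $A\cup\mathrm{Out}$. By symmetry, assume $v\in V[a_1,a_3]$. We claim that $B_{a_1}\cup\mathrm{Out}$, which has at most $2m$ nodes, is a suitable guard.

A path to $v$ from a node outside $F$ starts in $V^\circ[a_3,a_4]$ or outside $V^\circ[a_1,a_6]$. By Observation 2.1, it meets $B_{a_1}$ or $V[a_3,a_4]$. In the second case it also meets $\mathrm{Out}$, since $v\notin A$.

*Property (a).* Each call adds $O(KW)$ nodes to $Z$ and makes at most $4K+1$ further calls. This gives the size bound.

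At each level, a given node $v$ lies in the interior of at most one processed interval. That call adds $v$ to $F$ only if the first slice containing $v$ belongs to $[a_1,a_3]$, or the last slice containing $v$ belongs to $[a_4,a_6]$. Each of these events occurs for at most one value of $k$. Summing over the levels gives probability at most $2\ell/K$. ■

## 5 Compressing Bayesian Networks

Throughout this section, $H$ is a BN with domain sizes at most $d$ and treewidth less than $W$, and $X$ is a set of $N$ of its nodes. The parameters $s$, $m$ and $\ell$ are as in Section 4. Taking $s=\lceil\sqrt{W\log W}\rceil$ in the next two theorems gives Item 4 of the introduction.

**Theorem 5.1.** *Suppose $H$ has indegree at most $b$ and all nodes outside $X$ are functional. Then some BN with at most $(b+1)N\,W^{O(\ell)}$ nodes, indegree at most $\max\{b,m\}$ and domain sizes at most $d$ has the same marginal on $X$ as $H$.*

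**Proof:** Take $Z$ from Lemma 4.3. Keep the nodes of $Z$, with their CPTs, and keep their parents. By Observation 2.2, each kept parent outside $Z$ is a function of at most $m$ preceding nodes of $Z$. Make those nodes its new parents, and delete all nodes that were not kept. ■

**Theorem 5.2.** *Suppose $H$ has indegree at most two, and let $0<\varepsilon<1$. Then some BN with at most $(NW\log d/\varepsilon)^{O(\ell)}$ nodes, indegree at most $2m$ and domain sizes at most $d$ has a marginal on $X$ within distance $\varepsilon$ of that of $H$.*

**Proof:** Apply Lemma 4.4 with $K=\max\{W^2,\lceil2\ell N\log d/\varepsilon^2\rceil\}$. The theorem follows from two claims.

**Claim 5.1:** For some outcome of Lemma 4.4, the nodes of $F$ can be frozen so that the marginal on $X$ changes by at most $\varepsilon$.

**Proof of Claim 5.1:** We use standard facts about mutual information [4]. Let $\xi$ be the random configuration of $X$. Let $R_{<v}$ denote the seeds of all nodes preceding $v$, and put $\delta_v=\mathrm I(\xi;R_v\mid R_{<v})$. By the chain rule, $\sum_v\delta_v\le N\log d$.

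The seeds are independent, so $\mathrm I(\xi;R_v\mid R_S)$ cannot decrease when the set $S\not\ni v$ grows. For every fixed set $F$, the chain rule therefore gives
$$\mathrm I(\xi;R_F)\le\sum_{v\in F}\delta_v. \tag{1}$$
For the random $F$ of Lemma 4.4, the right side has expectation at most $(2\ell/K)N\log d\le\varepsilon^2$. Fix an outcome for which it is at most $\varepsilon^2$.

Now $\mathrm I(\xi;R_F)$ is the average, over the values of $R_F$, of the relative entropy of the conditional distribution of $\xi$ from its original distribution. So some value of $R_F$ gives relative entropy at most $\varepsilon^2$. By Pinsker's inequality, it gives distance at most $\varepsilon$. Since the seeds are independent, conditioning on this value is the same as freezing $F$. □

**Claim 5.2:** After $F$ is frozen, there is a set $Z'\supseteq Z$ with $|Z'|\le3|Z|$ whose joint distribution is that of a BN on $Z'$ with indegree at most $2m$.

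**Proof of Claim 5.2:** Say that $z\in Z$ is *absorbed* by a cell if $z$ has two parents and both lie in that cell. Let $Z'$ consist of $Z$ and the parents of the unabsorbed nodes of $Z$. We partition $Z'$ into groups, and give each group a set of inputs in $Z'$ and a set of seeds.

1. For a cell $A$, the group $Y$ consists of $Z'\cap A$ and the nodes absorbed by $A$. Its inputs are $\mathrm{In}(A)$, and its seeds are those of $A\cup Y$. Each node of $\mathrm{Out}(A)$ accounts for at most one member of $Y$, namely itself or its only parent in $A$. Every member arises in this way, so $|Y|\le m$.
2. An unabsorbed node of $Z$ forms a group by itself. Its inputs are its parents, and it has its own seed.
3. A node of $Z'$ outside $Z$ and the cells forms a group by itself. Its inputs are the guard from Lemma 4.4(c), and it has no seeds.

Different groups have disjoint sets of seeds. A group and its inputs together have at most $2m+1$ nodes. By Observation 2.2, each $v\in Z'$ equals a function $g_v$ of the seeds of its group and those inputs of its group that precede $v$. For an absorbed node, this follows by applying the observation to its two parents.

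Fix a configuration $c$ of $Z'$. Let $E_v$ be the event that $g_v$ returns $c(v)$ when its inputs are read from $c$. By induction along the topological order, $Z'$ takes the configuration $c$ exactly when all the events $E_v$ occur. Events from different groups involve independent seeds. Hence
$$\Pr\{c\}=\prod_{v\in Z'}\Pr\{E_v\mid E_u\text{ for all }u\text{ preceding }v\text{ in its group}\}.$$
The factor for $v$ sums to 1 over $c(v)$. Apart from $c(v)$, it depends only on the values in $c$ of those members and inputs of the group that precede $v$. There are at most $2m$ of these. So the factors are the required CPTs. A row whose condition has probability zero may be filled in arbitrarily. □

This completes the proof of Theorem 5.2. ■

## 6 Lower Bound Results

### 6.1 Lower Bounds for Parent Divorcing

Let $X=\{x_1,\dots,x_n,y\}$, and let $P_f$ be the distribution of $G_f$. Here "almost every $f$" means all but a $2^{-\Omega(2^n)}$ fraction of the Boolean functions of $n$ variables.

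**Lemma 6.1.** *For almost every $f$, the following holds. If a BN has $M$ nodes, indegree at most $k$, domain sizes at most $d$ and a marginal on $X$ within distance $1/5$ of $P_f$, then*
$$(k+2)\log d+2\log M\ \ge\ n-O(1).$$

**Proof:** Round each CPT row to a distribution whose probabilities are multiples of $1/(100Md)$. Each row moves by at most $1/(100M)$. Coupling the two networks node by node shows that the joint distribution moves by at most $0.01$.

The rounded BN, including the names of the nodes of $X$, can be encoded in $O(Md^{k+1}\log(Md))=O(M^2d^{k+2})$ bits. If the stated inequality fails for a sufficiently large constant, this encoding has at most $2^n/100$ bits.

The distance between $P_f$ and $P_g$ is the fraction of inputs on which $f$ and $g$ differ. So the functions $f$ for which $P_f$ is within $0.21$ of a fixed distribution lie in a Hamming ball of radius $0.42\cdot2^n$. By Hoeffding's inequality, such a ball contains at most an $\exp(-0.0128\cdot2^n)$ fraction of all functions. A union bound over the at most $2^{2^n/100+1}$ encodings completes the proof. ■

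**Theorem 6.2.** *For almost every $f$, the following holds. Let $H$ be a BN with indegree at most $b$, treewidth $w$ and domain sizes at most $d$, whose marginal on $X$ is within distance $1/10$ of $P_f$.*

*(a) If $x_1,\dots,x_n$ are sources of $H$, or all nodes outside $X$ are functional, then*
$$\max\{b,w\}\log d\ge n-O\big(\sqrt{n\log n}+\log d\big).$$

*(b) If $b\le2$, then*
$$w\log d\ge n/2-O\big(\sqrt{n\log n}+\log d\big).$$

**Proof:** Let $f$ satisfy Lemma 6.1. We may assume $\log d\le n$ and $w\log d\le n$, and in part (a) also $b\le n$, since otherwise there is nothing to prove. Put
$$W=w+2,\qquad s=\big\lceil\sqrt{n\log n}/\log d\big\rceil .$$
Then $W\log d\le3n$, and therefore
$$\ell=O\big(\sqrt{n/\log n}\big),\qquad m\log d=w\log d+O\big(\sqrt{n\log n}+\log d\big).$$
The networks given by Theorem 5.1, and by Theorem 5.2 with $\varepsilon=1/10$, thus have $M$ nodes with $\log M=O(\ell\log n)=O(\sqrt{n\log n})$.

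For (a), first suppose that the $x_i$ are sources, and write $x=(x_1,\dots,x_n)$. The distribution of $x$ is within $1/10$ of uniform, and $\Pr\{y\ne f(x)\}\le1/10$. The seeds of all other nodes are independent of $x$. By averaging, we can freeze all of them so that $\Pr\{y\ne f(x)\}\le1/10$ still holds. The distribution of $x$ is unchanged, so the new marginal is within $1/5$ of $P_f$.

Under either hypothesis of (a), we may therefore assume that all nodes outside $X$ are functional and that the distance is at most $1/5$. Apply Theorem 5.1, and then Lemma 6.1 with $k=\max\{b,m\}$.

For (b), apply Theorem 5.2 with $\varepsilon=1/10$, and then Lemma 6.1 with $k=2m$. ■

Combining this theorem with Theorems 3.1 and 3.2 gives both thresholds.

**Corollary 6.3.** *Let $d=d(n)$ be a power of two with $\log d=o(n)$. Consider embeddings of $G_f$ in BNs with indegree at most two and domain sizes at most $d$. For almost every $f$, their minimum treewidth is*
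$$\Big(\frac12+o(1)\Big)\frac{n}{\log d}.$$
*If the embedding must be source-preserving, functional, or both, the minimum is $(1+o(1))\,n/\log d$.* ■

The case $d=2$ answers the question of [12]: no divorcing algorithm that preserves the maximum domain size can bound the new treewidth by any function of the old one. The obstruction does not depend on zero probabilities. Theorem 6.2 also applies to embeddings of the star in which $y$ is flipped with probability $1/20$.

### 6.2 Lower Bounds for Circuit Treewidth

Following [2], consider circuits with NOT gates and with AND and OR gates of unbounded fan-in, in which each variable labels one input gate. The **circuit treewidth** of $f$ is the least treewidth of such a circuit computing $f$.

**Corollary 6.4.** *A function of $n$ variables with circuit treewidth at most $k$, where $k\ge2$, has a fan-in two circuit with at most $n^2\,2^{k+O(\sqrt{k\log k})}$ gates. For all but a vanishing fraction of the functions, the circuit treewidth lies between $n-O(\sqrt{n\log n})$ and $n+1$.*

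**Proof:** Apply Lemma 4.3 to the circuit, with the input gates as $X$, with $W=k+1$ and with $s=\lceil\sqrt{W\log W}\rceil$. Add the output gate to $Z$.

For each gate $z\in Z$, group its parents outside $Z$ according to their guards in $\mathcal D$. The conjunction or disjunction of one group is a function of at most $m$ gates of $Z$ that precede $z$. It can therefore be computed with $O(2^m)$ gates of fan-in two. So all of $Z$ can be computed with $O(|Z|(|Z|+|\mathcal D|2^m))$ gates, which proves the first statement.

All but a vanishing fraction of the functions need $\Omega(2^n/n)$ gates [13], and this gives the lower bound. For the upper bound, take the disjunctive normal form with separate NOT gates for each term. Deleting the $n$ input gates leaves a tree. ■

## 7 Directions for Future Work

Three questions remain. First, our lower bounds come from counting, and it would be useful to find explicit CPTs that attain them. Second, Theorem 6.2(b) is proved only for indegree two, and we do not know whether its constant $1/2$ is correct for larger fixed indegrees. Finally, for binary domains our upper and lower bounds differ by $O(\sqrt{n\log n})$, and the true second-order terms are unknown.
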